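\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\Zer{\mathrm{Zer}}
\def\Dhat{\widehat{D}}
\def\Ghat{\widehat{G}}
\def\xb{\bm{x}}\def\yb{\bm{y}}\def\zb{\bm{z}}\def\ab{\bm{a}}\def\bb{\bm{b}}
\def\db{\bm{d}}\def\eb{\bm{e}}\def\qb{\bm{q}}\def\wb{\bm{w}}\def\mb{\bm{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Error Bounds for Regularization by Denoising\\ under Mismatched Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Deep model-based architectures (DMBAs) are often deployed with a learned prior that differs from the desired one. For steepest-descent regularization by denoising (SD-RED), Shoushtari, Liu, Hu, and Kamilov bounded the average squared residual by a decaying term plus an error floor of order $(L+2\tau)\tau\sigma\varepsilon R$. Here $L$ is the smoothness constant of the data-fidelity term, $\tau$ is the regularization parameter, $\sigma\varepsilon$ is the mismatch, and $R$ bounds the distance of the iterates to a solution. For the same iteration and assumptions, we determine the worst-case residual of the \emph{last} iterate up to absolute constants, simultaneously in all parameters. The floor depends on $L$ only through a logarithm, which cannot be removed. For small mismatch and many iterations we find the worst case with its exact constant, for all step sizes $\gamma<2/(L+2\tau)$. The floor is then $2\tau^2\sigma\varepsilon R/(1-\gamma\tau)$. Stopping after $(\ln 2)R/(\gamma\tau\sigma\varepsilon)$ iterations attains it without any assumption of bounded iterates. We also obtain sharp floors for contractive priors and for priors that are gradient fields, such as MAP and MMSE denoisers of log-concave densities.
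\end{abstract}

\section{Introduction}

Many methods in computational imaging reconstruct an image by alternating between a model of the instrument and a learned model of images. Plug-and-play priors (PnP)~\cite{PnP}, regularization by denoising (RED)~\cite{RED}, deep unfolding~\cite{DU}, and deep equilibrium models~\cite{DEQ} all have this form, and are known collectively as \emph{deep model-based architectures (DMBAs)}. The learned prior is rarely the one that the user would like to have. It may have been trained on other images, or it may only approximate a statistical estimator.

Shoushtari, Liu, Hu, and Kamilov~\cite{Source} quantified the effect of such a \emph{mismatched prior} on the steepest-descent form of RED (SD-RED). Their general result, \cite[Theorem~2]{Source}, assumes that the desired prior is nonexpansive and that the iterates stay bounded. It shows that the squared residual of the desired equation, averaged over the iterations, decreases to an error floor. Three questions remain. What can be said of the last iterate, which is the image that the architecture returns? Is the floor a property of the method or of the proof? Can the boundedness assumption be avoided?

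This work answers all three. Existing bounds for nonexpansive priors merge the data-fidelity gradient and the prior into a single cocoercive operator. The two play different roles, however. A small mismatch is amplified mainly by slow rotations of the iterates, and a gradient cannot sustain a rotation. By keeping the two parts separate we remove a factor of order $L/\tau$ from the leading terms of the bound. Explicit examples show that no further improvement is possible.

\section{Background}

\noindent
\textbf{Inverse problems and RED.} Let $g:\R^n\to\R$ measure the consistency of an image with the measurements, for example $g(\xb)=\frac12\|\yb-\bm{A}\xb\|^2$. All norms are Euclidean. Given a prior $D:\R^n\to\R^n$ and $\tau>0$, RED looks for a point in the zero set $\Zer(G)$ of
\[
G(\xb)\coloneqq\nabla g(\xb)+\tau(\xb-D(\xb)).
\]
Common denoisers have nonsymmetric Jacobians~\cite{Reehorst}, so $G$ need not be the gradient of any objective. Progress is therefore measured by the residual $\|G(\xb)\|$. When only a mismatched prior $\Dhat$ is available, SD-RED computes
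\begin{equation}\label{Eq:Iter}
\xb^{k+1}=\xb^k-\gamma\Ghat(\xb^k),\qquad \Ghat(\xb)\coloneqq\nabla g(\xb)+\tau(\xb-\Dhat(\xb)).
\end{equation}

\medskip\noindent
\textbf{Known error bounds.} With the constants of Section~\ref{Sec:Theory}, we write throughout
\[
\ell\coloneqq L+2\tau,\qquad \delta\coloneqq\tau\sigma\varepsilon .
\]
Theorem~2 of~\cite{Source} states that, for $\gamma<1/\ell$,
\begin{equation}\label{Eq:Old}
\frac1t\sum_{k=0}^{t-1}\|G(\xb^k)\|^2\le\frac{\ell R^2}{\gamma t}+\ell\delta(2R+\gamma\delta).
\end{equation}
Iteration~\eqref{Eq:Iter} is also an inexact Krasnosel'skii--Mann iteration for the nonexpansive map $I-2G/\ell$. Rates for such iterations are due to Liang, Fadili, and Peyr\'e~\cite{Liang} and to Bravo, Cominetti, and Pavez-Sign\'e~\cite{Bravo}. Applied to a final window of iterations, \cite[Theorem~1.1]{Bravo} gives a last-iterate bound of the same order as~\eqref{Eq:Old}. In the absence of errors, Gu and Yang~\cite{GuYang} found the exact worst-case residual of the proximal point algorithm, and showed that a plane rotation attains it.

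\medskip\noindent
\textbf{Other related work.} Later analyses of prior mismatch concern PnP-ADMM~\cite{ADMM} and PnP proximal gradient descent~\cite{Xu1,Xu2}. They allow nonconvex problems, but take the desired prior to be an MMSE or proximal denoiser, so that an objective function exists. The asymptotic behavior of gradient descent with nonvanishing errors is studied in~\cite{Ramaswamy}. Anchored fixed-point methods have faster worst-case rates than~\eqref{Eq:Iter} for exact operators, and they tolerate mild expansiveness~\cite{Diakonikolas}. Our subject is the unmodified architecture, and our lower bounds do not apply to other algorithms.

\medskip\noindent
\textbf{Our contributions.} Theorem~\ref{Thm:Order} replaces~\eqref{Eq:Old} with matching upper and lower bounds for the last iterate, with and without bounded iterates. Theorem~\ref{Thm:Exact} gives the exact leading constant, and Corollary~\ref{Cor:Stop} the optimal number of iterations. Theorems~\ref{Thm:Contr} and~\ref{Thm:Grad} treat contractive priors and gradient priors.

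Several of our tools are borrowed. Proposition~\ref{Prop:Last} uses a composite form of Fukushima's regularized gap function~\cite{Fukushima}. We let its parameter shrink with the remaining time, an idea suggested by the terminal-time energies of~\cite{Suh} and by last-iterate analyses of subgradient methods~\cite{Shamir,Zamani}. Proposition~\ref{Prop:Best} adapts a standard potential for gradient descent~\cite{Bansal}. Combining inequalities between iterates at several lags, as in Proposition~\ref{Prop:Limit}, is in the spirit of multiplier methods from robust control~\cite{Lessard}. Our rotation example is that of~\cite{GuYang} with a mismatch added.

\section{Theoretical Analysis}\label{Sec:Theory}

We work under the four assumptions of~\cite{Source}.

\begin{assumption}\label{As:g}
The data-fidelity term $g$ is convex and differentiable, and $\nabla g$ is $L$-Lipschitz with $L>0$.
\end{assumption}

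\begin{assumption}\label{As:D}
The desired prior $D$ is $\lambda$-Lipschitz for some $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}\label{As:Err}
For some $\sigma,\varepsilon>0$, we have $\|\Dhat(\xb)-D(\xb)\|\le\sigma\varepsilon$ at every $\xb\in\R^n$.
\end{assumption}

Nothing else is asked of $\Dhat$. Our upper bounds use only that $\eb_k\coloneqq\Ghat(\xb^k)-G(\xb^k)$ has norm at most $\delta$. They therefore also cover unfolded networks with a different prior in each layer.

\begin{assumption}\label{As:Bdd}
There are $\xb^\ast\in\Zer(G)$ and $R>0$ with $\|\xb^k-\xb^\ast\|\le R$ for all $k\ge0$.
\end{assumption}

We include the index $k=0$, which the proof of~\eqref{Eq:Old} also uses. Given $L,\tau,\gamma,\sigma\varepsilon$, and $R$, let
\[
\W_t\coloneqq\sup\|G(\xb^t)\|^2,
\]
where the supremum is over all dimensions and all $g,D,\Dhat,\xb^0$ satisfying Assumptions~\ref{As:g}--\ref{As:Bdd} with $\lambda=1$. Let $\W_t^0\ge\W_t$ be the same supremum when Assumption~\ref{As:Bdd} is imposed \emph{only at $k=0$}. For $\beta\ge0$ and $T>0$, define
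\[
\Psi_\beta(T)\coloneqq\frac{R^2}{T^2}+\frac{\beta R^2}{T}+\delta^2\big(\beta T+\ln(1+\ell T)\big).
\]

\begin{theorem}\label{Thm:Order}
There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\gamma\le1/\ell$, $t\ge1$, and $H\coloneqq\min\{\gamma t,R/\delta\}$. Then
\[
\W_t\le c_2\Psi_\tau(H)\qquad\text{and}\qquad\W_t^0\le c_2\Psi_\tau(\gamma t).
\]
Conversely, $\W_t\ge c_1\Psi_\tau(H)$ if $\ell H\ge1$, and $\W_t^0\ge c_1\Psi_\tau(\gamma t)$ if $\ell\gamma t\ge1$.
\end{theorem}

Appendix~\ref{App:Order} contains the proof. The condition $\ell H\ge1$ excludes only a range in which the trivial bound $\ell^2R^2$ is smaller than $\Psi_\tau(H)$. Outside that range, the theorem says that, up to absolute constants,
\[
\W_t\asymp\frac{R^2}{(\gamma t)^2}+\frac{\tau R^2}{\gamma t}+\tau R\delta+\delta^2\ln(1+\ell H).
\]
In both leading terms of~\eqref{Eq:Old}, the factor $L+2\tau$ has become $\tau$. The ratio of the new bound to the old one is at most of order $\tau/\ell+\ln(1+\ell H)/(\ell H)$. For scale, subsampled unitary Fourier measurements have $L=1$, and the convergence experiments of~\cite{Source} take $\tau$ between $0.001$ and $0.1$.

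We next identify the constant. For $0\le s\le\ln2$, let $\alpha=\alpha(s)$ be the unique positive root of
\begin{equation}\label{Eq:Root}
2(\alpha-s)+s\,\frac{e^\alpha-1}{\alpha}=1 .
\end{equation}
The left side increases with $\alpha$ and tends to $e^s-1\le1$ as $\alpha\to s$, so $s\le\alpha\le s+\frac12$. Define
\[
\Phi(s)\coloneqq\begin{cases}4\alpha(1+s-\alpha)^2e^{-2\alpha},&0\le s\le\ln2,\\ s,&s\ge\ln2.\end{cases}
\]
This function is positive and continuous, with $\Phi(0)=1/(2e)$.

\begin{theorem}\label{Thm:Exact}
Fix $L$, $\tau$, and $0<\gamma<2/\ell$, and write $s\coloneqq\gamma t\delta/R$. As $t\to\infty$ and $\sigma\varepsilon/R\to0$, at any relative speed,
\[
\W_t=(1+o(1))\,\frac{2\tau R^2}{(1-\gamma\tau)\gamma t}\,\Phi(s).
\]
The same formula holds for $\W^0_t$ as long as $s\le\ln2$. In particular, for $s\ge\ln 2$,
\begin{equation}\label{Eq:Floor}
\W_t=(1+o(1))\,\frac{2\tau^2\sigma\varepsilon R}{1-\gamma\tau}.
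\end{equation}
\end{theorem}

Appendix~\ref{App:Exact} contains the proof. The range of step sizes is twice that of~\eqref{Eq:Old}, and the formula does not involve $L$. For $\gamma\le1/\ell$, the floor in~\eqref{Eq:Old} exceeds~\eqref{Eq:Floor} asymptotically by a factor of at least $1+L/\tau$. For $\gamma\tau=\frac12$ and $s\to0$ we recover $\gamma^2\W_t\sim R^2/(et)$, the asymptotic rate of~\cite{GuYang}.

Without Assumption~\ref{As:Bdd}, Theorem~\ref{Thm:Order} shows that the worst case eventually grows linearly in $t$. A suitable stopping time makes the assumption unnecessary.

\begin{corollary}\label{Cor:Stop}
Fix $L$, $\tau$, and $0<\gamma<2/\ell$, and let $t^\ast\coloneqq\lfloor(\ln2)R/(\gamma\delta)\rfloor$. As $\sigma\varepsilon/R\to0$, both $\W^0_{t^\ast}$ and $\inf_t\W^0_t$ equal the right side of~\eqref{Eq:Floor}. Replacing $\ln2$ in $t^\ast$ by any other positive constant gives a strictly larger leading constant.
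\end{corollary}

We turn to contractive priors. For $\lambda<1$, let $\mathcal F_\lambda$ be the supremum of $\limsup_{t\to\infty}\|G(\xb^t)\|^2$ under Assumptions~\ref{As:g}--\ref{As:Err}.

\begin{theorem}\label{Thm:Contr}
Let Assumptions~\ref{As:g}--\ref{As:Err} hold with $\lambda<1$, and let $0<\gamma<2/\ell$.
\begin{enumerate}
\item[(a)] The operator $G$ has a unique zero $\xb^\ast$. With $\eta\coloneqq1-\gamma\tau(1-\lambda)$,
\[
\|\xb^t-\xb^\ast\|\le\eta^t\|\xb^0-\xb^\ast\|+(1-\eta^t)\frac{\sigma\varepsilon}{1-\lambda},
\]
and equality can hold for all $t$.
\item[(b)] If $\gamma\le1/\ell$, then $\mathcal F_\lambda\le c_3\delta^2\big((1-\lambda)^{-1}+\ln(\ell/\tau)\big)$ for an absolute constant $c_3$.
\item[(c)] For fixed $L,\tau,\gamma$ and $\lambda\to1$, we have $\displaystyle\mathcal F_\lambda=(1+o(1))\frac{\delta^2}{(1-\gamma\tau)(1-\lambda^2)}$.
\end{enumerate}
\end{theorem}

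Appendix~\ref{App:Contr} contains the proof. Part~(a) is the usual estimate for a perturbed contraction. We record it because it is the sharp form of~\cite[Theorem~1]{Source}, which requires $\gamma<(1-\lambda)\tau/(L+(1+\lambda)\tau)^2$. Parts (b) and (c) show that the residual grows only like $(1-\lambda)^{-1/2}$, although the distance can grow like $(1-\lambda)^{-1}$.

Our last result attributes the floor~\eqref{Eq:Floor} to the part of the prior that is not a gradient.

\begin{theorem}\label{Thm:Grad}
Let $\nu\in[0,1]$. Restrict the suprema $\W_t$ and $\W_t^0$ to priors $D=(1-\nu)D_0+\nu D_1$, where $D_0$ and $D_1$ are nonexpansive and $D_0$ is a gradient field. Then Theorem~\ref{Thm:Order} holds with $\Psi_{\nu\tau}$ in place of $\Psi_\tau$, with constants independent of $\nu$.
\end{theorem}

This is also proved in Appendix~\ref{App:Order}. The case $\nu=0$ includes the MAP and MMSE denoisers of a log-concave density. The former is a proximal operator. The latter is $I+\sigma^2\nabla\ln p_\sigma$, where the noisy density $p_\sigma$ is log-concave, and its Jacobian is a multiple of the posterior covariance, so it lies between $0$ and $I$. For $\nu=0$ and $\delta\le\ell R$, the worst-case floor of the last iterate has order $\delta^2\ln(1+\ell R/\delta)$. It is thus nearly \emph{quadratic} in $\varepsilon$, with no structure required of $\Dhat$.

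\section{Worst-Case Examples}\label{Sec:Examples}

All our lower bounds use a quadratic $g$, a linear $D$, and a fixed Lipschitz $\Dhat$, with $\Zer(G)=\{\bm0\}$. Two families of operators $G$ suffice. Both belong to the class of Theorem~\ref{Thm:Grad}, and we write $\beta=\nu\tau$.
\begin{itemize}
\item \emph{Symmetric.} For a matrix $0\prec\bm Z\preceq\ell\bm I$, take $g(\xb)=\frac{L}{2\ell}\ip{\xb}{\bm Z\xb}$ and $D_0=D_1=\bm I-2\bm Z/\ell$. Then $G=\bm Z$.
\item \emph{Rotational.} Let $\beta>0$ and identify $\R^2$ with $\mathbb C$. Take $g=0$, $D_0=I$, and $D_1(x)=e^{i\varphi}x$. Then $G(x)=zx$ with $z=\beta(1-e^{i\varphi})$. The number $\zeta=|1-\gamma z|$ satisfies
\begin{equation}\label{Eq:Rot}
|z|^2=\frac{\beta(1-\zeta^2)}{\gamma(1-\gamma\beta)},
\end{equation}
and it takes every value in $[|1-2\gamma\beta|,1]$ as $\varphi$ varies.
\end{itemize}

\subsection{A mismatch that pushes outward}\label{Sec:Spiral}

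Let $G(x)=zx$ on $\mathbb C$ with $\zeta=|1-\gamma z|\in(0,1)$. Let $|x^0|=R$, $0<\delta'\le\delta$, and
\[
\Dhat(x)=D(x)+\frac{\delta'}{\tau}\cdot\frac{(1-\gamma z)x}{\zeta\max\{|x|,r_0\}},\qquad r_0=\min\{R,\gamma\delta'\}.
\]
By induction, $|x^k|\ge r_0$ and $|x^{k+1}|=\zeta|x^k|+\gamma\delta'$. Hence
\begin{equation}\label{Eq:Spiral}
|x^k|=\zeta^kR+(1-\zeta^k)\frac{\gamma\delta'}{1-\zeta},
\end{equation}
and Assumption~\ref{As:Bdd} holds if $\gamma\delta'\le(1-\zeta)R$.

For small $\delta/R$, take the rotational example with $\beta=\tau$, $\delta'=\delta$, and $\zeta=1-\gamma\delta/R$. The iterates stay on the circle of radius $R$, and
\begin{equation}\label{Eq:Circle}
\|G(\xb^k)\|^2=\frac{\tau\delta(2R-\gamma\delta)}{1-\gamma\tau}\qquad\text{for every }k.
\end{equation}
So the floor~\eqref{Eq:Floor} is also sharp for the average in~\eqref{Eq:Old} and for the best iterate.

\subsection{A mismatch that acts on many time scales}\label{Sec:Log}

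Suppose that $\gamma\le1/\ell$ and $8/\ell\le T\le\gamma t$. Put $J=\lfloor\log_2(\ell T/2)\rfloor$ and $t_j=2^{j-1}\lceil1/(\gamma\ell)\rceil$ for $1\le j\le J$, so that $2t_J\le T/\gamma$. Take the symmetric example with $\bm Z=\mathrm{diag}(z_0,\dots,z_J)$, where $z_0=\ell/2$ and $z_j=1/(2\gamma t_j)$. Start at $\xb^0=(R/2,0,\dots,0)$. Let $\eb_k$ be $-\delta/2$ times the $j$th unit vector when $t_j\le t-1-k<2t_j$, and let $\eb_k=\bm0$ for all other $k$.

Coordinate $0$ of $\xb^k$ decreases strictly with $k$. These errors are therefore produced by a fixed $\Dhat$ for which $\Dhat-D$ is a piecewise linear function of that coordinate. We have $\|\xb^k\|\le(R+T\delta)/2$, so Assumption~\ref{As:Bdd} holds if $T\delta\le R$. For $j\ge1$, coordinate $j$ of $G(\xb^t)$ equals
\[
\frac\delta2\sum_{i=t_j}^{2t_j-1}\gamma z_j(1-\gamma z_j)^i=\frac\delta2(y_j-y_j^2)\ge\frac{\delta}{10},\qquad y_j=\Big(1-\frac1{2t_j}\Big)^{t_j}\in\big[\tfrac12,e^{-1/2}\big].
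\]
Thus $\|G(\xb^t)\|^2\ge J\delta^2/100$, which has order $\delta^2\ln(1+\ell T)$.

\section{Conclusion}

We have determined how much a mismatched prior can degrade the residual at the output of SD-RED. The leading term of the floor is set by the regularization parameter and by the part of the prior that is not a gradient. The smoothness of the data-fidelity term enters only through a logarithm. The bounds of Theorem~\ref{Thm:Order} are uniform in all parameters, whereas the exact constants are limits for fixed $L$, $\tau$, and $\gamma$. Rates for these limits, and the exact coefficient of the logarithm, remain open.

\appendix
\section{Appendix}

Appendices~\ref{App:Order}--\ref{App:Contr} deduce the theorems from four propositions, which are proved in Appendix~\ref{App:Useful}. Standard facts are collected in Appendix~\ref{App:Back}. We write
\[
\theta\coloneqq\gamma\tau\in(0,1),\qquad\kappa\coloneqq(1-\theta)/\tau .
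\]

\subsection{Proof of Theorems~\ref{Thm:Order} and~\ref{Thm:Grad}}\label{App:Order}

Theorem~\ref{Thm:Order} is the case $\nu=1$ of Theorem~\ref{Thm:Grad}. Let $\beta=\nu\tau$. The map $I-D_0$ is a monotone, $2$-Lipschitz gradient field. Therefore
\begin{equation}\label{Eq:Split}
G=\nabla f+B,\qquad B=\beta(I-D_1),
\end{equation}
where $f$ is convex and $\nabla f$ is Lipschitz with constant $L_f=\ell-2\beta$.

\medskip\noindent
\emph{Upper bounds.} Let $T=\gamma t$. If $\ell T\ge1$, then $\delta^2\le\delta^2\ln(1+\ell T)/\ln2$. Proposition~\ref{Prop:Best} then gives an index $k<t$ with $\|G(\xb^k)\|^2=O(\Psi_\beta(T))$, and Proposition~\ref{Prop:Last} transfers this bound to $\xb^t$. If $\ell T<1$, then~\eqref{Eq:Drift} gives
\[
\|G(\xb^t)\|^2\le\ell^2(R+T\delta)^2\le2R^2/T^2+2\delta^2\ell T=O(\Psi_\beta(T)).
\]
All implied constants are absolute. This proves the bound on $\W^0_t$, and the bound on $\W_t$ when $H=\gamma t$.

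Now let $H=R/\delta<\gamma t$ and let Assumption~\ref{As:Bdd} hold. If $\ell H<1$, then $\|G(\xb^t)\|\le\ell R\le R/H$. Otherwise $H\ge\gamma$, and we apply the bound on $\W^0_{t'}$ to the last $t'=\lfloor H/\gamma\rfloor$ iterations. Since $H/2\le\gamma t'\le H$, we have $\Psi_\beta(\gamma t')\le4\Psi_\beta(H)$.

\medskip\noindent
\emph{Lower bounds.} Let $T=H$ for $\W_t$ and $T=\gamma t$ for $\W_t^0$, so that $\gamma\le1/\ell\le T$. Use Section~\ref{Sec:Spiral} with $\zeta=1-\gamma/(2T)$ and $\delta'=\delta/2$. Assumption~\ref{As:Bdd} holds when $T=H$. By~\eqref{Eq:Spiral},
\[
|x^t|=\zeta^tR+(1-\zeta^t)T\delta\ge(R+T\delta)/3,
\]
because either $T\delta=R$, or $T=\gamma t$ and $\zeta^t\in[\frac12,e^{-1/2}]$. The symmetric example with $z=1/(2T)$ gives
\[
\|G(\xb^t)\|^2\ge(R^2/T^2+\delta^2)/36 .
\]
If $\beta T\ge\frac14$, a rotational example has the same $\zeta$. It satisfies $|z|^2\ge\beta/(2T)$ by~\eqref{Eq:Rot}, and so gives
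\[
\|G(\xb^t)\|^2\ge\beta T(R^2/T^2+\delta^2)/18 .
\]
If $\beta T<\frac14$, this bound follows from the previous one. The term $\delta^2\ln(1+\ell T)$ is attained up to a constant by Section~\ref{Sec:Log} if $\ell T\ge8$, and by the symmetric example if $\ell T<8$. The largest of these lower bounds is at least an absolute multiple of $\Psi_\beta(T)$. \qed

\subsection{Proof of Theorem~\ref{Thm:Exact} and Corollary~\ref{Cor:Stop}}\label{App:Exact}

After translating and rescaling $\xb$, we may assume that $\xb^\ast=\bm0$ and $R=1$. Consider any sequence of pairs $(t,\delta)$ with $t\to\infty$ and $\delta\to0$. It suffices to prove the formula along a subsequence. We may thus assume either that $s\le\ln2$ and $s$ converges, or that $s>\ln2$ throughout.

\medskip\noindent
\emph{Upper bound.} In the first case, apply Propositions~\ref{Prop:Limit} and~\ref{Prop:Control} to instances that attain $\W^0_t$ up to a factor $1-o(1)$. Along a further subsequence, they give
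\[
\tfrac12\kappa\gamma t\,\W_t\le\tfrac12\kappa\gamma t\,\W_t^0\le\Phi(s)+o(1).
\]
In the second case $t\ge t^\ast$, and restarting at iteration $t-t^\ast$ shows that $\W_t\le\W^0_{t^\ast}$. Since $\gamma t^\ast\delta\to\ln2$ from below, the first case gives
\[
\W^0_{t^\ast}\le(1+o(1))\frac{2\delta}{\kappa}=(1+o(1))\frac{2s}{\kappa\gamma t}.
\]

\noindent
\emph{Lower bound.} Let $\alpha=\alpha(s)$ in the first case and $\alpha=s$ in the second. Then $\alpha/t\to0$, so eventually there is a rotational example with $\beta=\tau$ and $\zeta=1-\alpha/t$. Use Section~\ref{Sec:Spiral} with $\delta'=\delta$. Assumption~\ref{As:Bdd} holds because $\alpha\ge s$. By~\eqref{Eq:Rot} and~\eqref{Eq:Spiral},
\begin{equation}\label{Eq:Value}
\tfrac12\kappa\gamma t\,\|G(\xb^t)\|^2=(1+o(1))\,\alpha\Big(e^{-\alpha}+\frac s\alpha(1-e^{-\alpha})\Big)^2 .
\end{equation}
The expression in parentheses equals $2(1+s-\alpha)e^{-\alpha}$ in the first case, by~\eqref{Eq:Root}, and $1$ in the second. This proves the theorem.

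The first assertion of the corollary follows from the theorem and~\eqref{Eq:Circle}. For the second, note that every fixed $\alpha>0$ is admissible in~\eqref{Eq:Value} when Assumption~\ref{As:Bdd} is imposed only at $k=0$. As a function of $\alpha$, the main term of~\eqref{Eq:Value} has value $s$ and derivative $2e^{-s}-1$ at $\alpha=s$. If $s\ne\ln2$, some $\alpha$ therefore gives a value larger than $s$. \qed

\subsection{Proof of Theorem~\ref{Thm:Contr}}\label{App:Contr}

(a) Write $I-\gamma G=(1-\theta)\big(I-\frac{\gamma}{1-\theta}\nabla g\big)+\theta D$. Since $\gamma\ell<2$, we have $\gamma/(1-\theta)<2/L$, so the map in parentheses is nonexpansive. Hence $I-\gamma G$ is an $\eta$-contraction, and $\|\xb^{k+1}-\xb^\ast\|\le\eta\|\xb^k-\xb^\ast\|+\gamma\delta$. Iterating gives the bound. Equality holds on $\R$ for $g=0$, $D(x)=\lambda x$, $\Dhat=D+\sigma\varepsilon$, and $x^0\ge0$.

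(b) By (a), Assumption~\ref{As:Bdd} holds from some iteration on with $R=2\sigma\varepsilon/(1-\lambda)$. Apply Theorem~\ref{Thm:Order} with $H=R/\delta=2/(\tau(1-\lambda))$, and use $\ln(1+\ell H)\le\ln(\ell/\tau)+\tau H$.

(c) Take a sequence of instances with $\lambda\to1$ and $F\coloneqq\limsup_k\|G(\xb^k)\|^2>0$. Normalize each so that $\xb^\ast=\bm0$ and $2\sigma\varepsilon/(1-\lambda)=1$, which means $\delta=\tau(1-\lambda)/2$. Let $t=\lceil1/(\theta(1-\lambda))\rceil$. Choose a late window of $t$ iterations that starts in the unit ball, on which $\|G\|^2\le(1+1/t)F$, and at whose end $\|G\|^2\ge(1-1/t)F$.

Proposition~\ref{Prop:Limit} applies to these windows with $s=\frac12$ and $\mu=1$, and the limit satisfies $u\le u(1)$. By~\eqref{Eq:II} with $c=0$, the function $e^{2v}(u(v)-\frac1{16})$ is nonincreasing off a null set. Since also $u(1)\le u(v)+C(1-v)$, we get $e^2(u(1)-\frac1{16})\le u(1)-\frac1{16}$. Thus $u(1)\le\frac1{16}$. This holds for every subsequential limit, so
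\[
F\le\frac{1+o(1)}{8\kappa\gamma t}=(1+o(1))\frac{\delta^2}{(1-\theta)(1-\lambda^2)} .
\]

For the lower bound, take $g=0$ and $D(x)=dx$ on $\mathbb C$, with $|d|=\lambda$ and $|1-d|^2=(1-\lambda^2)/(1-\theta)$. Such a $d$ exists for $\lambda$ near $1$. Then $z=\tau(1-d)$ and
\[
\zeta^2=1-\theta+\theta\lambda^2-\theta(1-\theta)|1-d|^2=1-2\theta(1-\lambda^2).
\]
By~\eqref{Eq:Spiral} with $\delta'=\delta$, the squared residual tends to $|z|^2\gamma^2\delta^2/(1-\zeta)^2$. This has the claimed asymptotic value. \qed

\subsection{Useful results for the main theorems}\label{App:Useful}

The first two propositions concern the splitting~\eqref{Eq:Split}, with $\gamma\le1/\ell$, $T=\gamma t$, and $1/(2\beta)=\infty$ when $\beta=0$. They share two elementary inequalities. Since $D_1$ is nonexpansive, all $\xb,\yb,\db$ satisfy
\begin{equation}\label{Eq:B}
\ip{B(\xb)-B(\yb)}{\db}\le\beta\ip{\xb-\yb}{\db}+\beta\|\xb-\yb\|\|\db\|\le\frac\beta2\|\xb-\yb+\db\|^2 .
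\end{equation}
Since $2-\gamma L_f\ge1+2\gamma\beta$, for $0<p\le1/(2\beta)$ and $P=p+\gamma$ we have
\begin{equation}\label{Eq:Omega}
\omega(P)\coloneqq(2-\gamma L_f)P-\beta P^2-\gamma\ \ge\ p-\beta p^2+\beta\gamma^2\ \ge\ p/2 .
\end{equation}

\begin{proposition}\label{Prop:Last}
For every $0\le k\le t$,
\[
\|G(\xb^t)\|^2\le2\|G(\xb^k)\|^2+8\delta^2\big(\beta T+\ln(1+\ell T)\big).
\]
\end{proposition}

\begin{proof}
For $p>0$, define the regularized gap function
\[
V_p(\xb)\coloneqq\sup_{\db}\Big\{\frac{f(\xb)-f(\xb-p\db)}{p}+\ip{B(\xb)}{\db}-\frac12\|\db\|^2\Big\}.
\]
By convexity, $V_p$ is nonincreasing in $p$. By~\eqref{Eq:Smooth},
\begin{equation}\label{Eq:Sandwich}
\frac{\|G(\xb)\|^2}{2(1+L_fp)}\le V_p(\xb)\le\frac12\|G(\xb)\|^2 .
\end{equation}
Consider one step $\xb^+=\xb-\gamma\wb$, where $\wb=G(\xb)+\eb$ and $\|\eb\|\le\delta$. We claim that
\begin{equation}\label{Eq:GapStep}
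V_p(\xb^+)\le V_{p+\gamma}(\xb)+\gamma\delta^2/p\qquad\text{for }0<p\le1/(2\beta).
\end{equation}
Fix $\db$, and set
\[
P=p+\gamma,\qquad\qb=\wb-\db,\qquad\zb=\xb^+-p\db,\qquad\db'=\db+\frac\gamma P\qb .
\]
Then $\zb=\xb-P\db'$ and $\zb+P\db=\xb-\gamma\qb$. Convexity along the ray from $\zb$ in direction $\db$, followed by~\eqref{Eq:Smooth}, gives
\[
\frac{f(\xb^+)-f(\zb)}{p}\le\frac{f(\xb-\gamma\qb)-f(\zb)}{P}\le\frac{f(\xb)-f(\zb)}{P}-\frac\gamma P\ip{\nabla f(\xb)}{\qb}+\frac{L_f\gamma^2}{2P}\|\qb\|^2 .
\]
Inequality~\eqref{Eq:B}, applied to $\xb^+$, $\xb$, and $\gamma\db$, gives
\[
\ip{B(\xb^+)}{\db}\le\ip{B(\xb)}{\db'}-\frac\gamma P\ip{B(\xb)}{\qb}+\frac{\beta\gamma}2\|\qb\|^2 .
\]
Finally,
\[
-\frac12\|\db\|^2=-\frac12\|\db'\|^2+\frac\gamma P\ip{\db}{\qb}+\frac{\gamma^2}{2P^2}\|\qb\|^2 .
\]
Add the three relations and use $G(\xb)-\db=\qb-\eb$. The expression whose supremum is $V_p(\xb^+)$ is then at most
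\[
V_P(\xb)+\frac\gamma P\ip{\eb}{\qb}-\frac{\gamma\,\omega(P)}{2P^2}\|\qb\|^2\le V_P(\xb)+\frac{\gamma\delta^2}{2\omega(P)} .
\]
Together with~\eqref{Eq:Omega}, this proves~\eqref{Eq:GapStep}.

Let $p_j=\min\{1/\ell+j\gamma,1/(2\beta)\}$, so that $p_0=1/\ell$ and $p_{j+1}\le p_j+\gamma$. Then $V_{p_j}(\xb^{t-j})\le V_{p_{j+1}}(\xb^{t-j-1})+\gamma\delta^2/p_j$. Since $\gamma\ell\le1$,
\[
\sum_{j=0}^{t-1}\frac\gamma{p_j}\le2\beta T+\sum_{j=0}^{t-1}\frac{2\gamma\ell}{1+(j+1)\gamma\ell}\le2\beta T+2\ln(1+\ell T).
\]
Sum over $j<t-k$ and apply~\eqref{Eq:Sandwich} at both ends, noting that $1+L_fp_0\le2$.
\end{proof}

\begin{proposition}\label{Prop:Best}
Let $\xb^\ast\in\Zer(G)$, $\|\xb^0-\xb^\ast\|\le R$, and $\bar R\coloneqq R+T\delta$. Then
\[
\min_{0\le k<t}\|G(\xb^k)\|\le9\delta+\bar R\sqrt{8/T^2+16\beta/T}.
\]
\end{proposition}

\begin{proof}
Assume that $\xb^\ast=\bm0$. By~\eqref{Eq:Drift}, $\|\xb^k\|\le\bar R$ for $k\le t$. Let
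\[
\tilde f(\xb)=f(\xb)-f(\bm0)-\ip{\nabla f(\bm0)}{\xb}\ge0,\qquad\bb_k=B(\xb^k)-B(\bm0),
\]
so that $\wb_k\coloneqq\Ghat(\xb^k)=\nabla\tilde f(\xb^k)+\bb_k+\eb_k$. Convexity and~\eqref{Eq:Smooth} give
\begin{align*}
\tfrac12\|\xb^{k+1}\|^2&\le\tfrac12\|\xb^k\|^2-\gamma\tilde f(\xb^k)-\gamma\ip{\bb_k}{\xb^k}+\gamma\delta\bar R+\tfrac12\gamma^2\|\wb_k\|^2,\\
\tilde f(\xb^{k+1})&\le\tilde f(\xb^k)-\gamma\big(1-\tfrac12\gamma L_f\big)\|\wb_k\|^2+\gamma\ip{\bb_k+\eb_k}{\wb_k}.
\end{align*}
Set $p_k=\min\{k\gamma,1/(2\beta)\}$ and $\Lambda_k=\frac12\|\xb^k\|^2+(p_k+\gamma)\tilde f(\xb^k)$. Multiply the second inequality by $P=p_{k+1}+\gamma$ and add the first. We have $p_{k+1}\le p_k+\gamma$, and~\eqref{Eq:B} gives $\ip{\bb_k}{P\wb_k-\xb^k}\le\frac12\beta P^2\|\wb_k\|^2$. Hence
\begin{align*}
\Lambda_{k+1}-\Lambda_k&\le\gamma\delta\bar R+\gamma P\delta\|\wb_k\|-\tfrac12\gamma\,\omega(P)\|\wb_k\|^2\\
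&\le\gamma\delta\bar R-\tfrac14\gamma p_{k+1}\|\wb_k\|(\|\wb_k\|-8\delta),
\end{align*}
where the last step uses~\eqref{Eq:Omega} and $P\le2p_{k+1}$. Now sum over $k<t$. We have $\Lambda_0\le R^2$, $\Lambda_t\ge0$, and $R^2+T\delta\bar R\le\bar R^2$. Also $\sum_{k=1}^t\gamma p_k\ge\frac12Tp_t$, because $p_k\ge kp_t/t$. So some $k<t$ satisfies
\[
\|\wb_k\|(\|\wb_k\|-8\delta)\le\frac{8\bar R^2}{Tp_t}\le\bar R^2\Big(\frac8{T^2}+\frac{16\beta}T\Big).
\]
The claim follows from $\|G(\xb^k)\|\le\|\wb_k\|+\delta$.
\end{proof}

The next proposition describes long runs with small mismatch by two scalar differential inequalities, in which $L$ no longer appears.

\begin{proposition}\label{Prop:Limit}
Fix $L$, $\tau$, and $0<\gamma<2/\ell$. Consider a sequence of runs of length $t\to\infty$ under Assumptions~\ref{As:g}--\ref{As:Err}, with $G(\bm0)=\bm0$ and $\|\xb^0\|\le1$. Suppose that $\gamma t\delta\to s<\infty$ and $\theta t(1-\lambda)\to\mu<\infty$. Along a subsequence, the functions
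\[
u_t(v)=\tfrac12\kappa\gamma t\,\|G(\xb^{\lfloor vt\rfloor})\|^2,\qquad r_t(v)=\|\xb^{\lfloor vt\rfloor}\|
\]
converge pointwise on $(0,1]$ to functions $u$ and $r$. The function $u$ is integrable, $u(v)-Cv$ is nonincreasing for some constant $C$, and $r(v)\le1+sv$. For every nonnegative $c\in C^1(0,1)$, the following hold on $(0,1)$ in the sense of distributions:
\begin{align}
(r^2)'&\le-2u+2sr,\label{Eq:I}\\
u'&\le-2(c+\mu)u+\tfrac12(s+cr)^2.\label{Eq:II}
\end{align}
\end{proposition}

\begin{proof}
Write $G_k=G(\xb^k)$ and $\ab_k=\nabla g(\xb^k)-\nabla g(\bm0)$. For any sequence $(y_k)$, let $\Delta_jy_k=y_{k+j}-y_k$. Note that $\delta=O(1/t)$.

We begin with two inequalities. Let $\Delta\xb$, $\Delta G$, and $\Delta\ab$ be the increments of $\xb$, $G$, and $\nabla g$ between any two points. Assumption~\ref{As:D} says that $\|\Delta G-\Delta\ab-\tau\Delta\xb\|\le\tau\lambda\|\Delta\xb\|$. Squaring and using $\ip{\Delta\ab}{\Delta\xb}\ge0$, we obtain
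\begin{equation}\label{Eq:Pair}
2\tau\ip{\Delta G}{\Delta\xb}\ge\|\Delta G\|^2-2\ip{\Delta\ab}{\Delta G}+\tau^2(1-\lambda^2)\|\Delta\xb\|^2 .
\end{equation}
Next, for a lag $j\ge1$, let $\mb_k=G_k+\dots+G_{k+j-1}$. Then $\mb_{k+1}-\mb_k=\Delta_jG_k$ and $\|\mb_k+\Delta_j\xb^k/\gamma\|\le j\delta$. Therefore
\begin{equation}\label{Eq:Lag}
\|\mb_{k+1}\|^2-\|\mb_k\|^2\le-\frac2\gamma\ip{\Delta_jG_k}{\Delta_j\xb^k}+\|\Delta_jG_k\|^2+2j\delta\|\Delta_jG_k\| .
\end{equation}

\medskip\noindent
\emph{Step 1: compactness and a priori bounds.} Let $S_k=\ip{\Delta_1G_k}{\Delta_1\xb^k}$. By~\eqref{Eq:Coco}, $\|\Delta_1G_k\|^2\le\ell S_k$. Since $2/\gamma>\ell$, inequality~\eqref{Eq:Lag} with $j=1$ and Young's inequality give
\begin{equation}\label{Eq:Almost}
\|G_{k+1}\|^2-\|G_k\|^2\le-\tfrac12(2/\gamma-\ell)S_k+O(t^{-2}).
\end{equation}
By~\eqref{Eq:Drift}, $\|\xb^k\|-\gamma k\delta$ is nonincreasing, so the iterates are uniformly bounded. Cocoercivity then gives $\|\xb^{k+1}\|^2\le\|\xb^k\|^2-\gamma(2/\ell-\gamma)\|G_k\|^2+O(1/t)$. Hence $\sum_{k<t}\|G_k\|^2=O(1)$. Together with~\eqref{Eq:Almost}, this yields $\|G_k\|^2=O(1/k)$ for $1\le k\le t$.

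Thus $u_t$ and $r_t$ are uniformly bounded on compact subsets of $(0,1]$. Each becomes nonincreasing after subtracting a fixed multiple of $\lfloor vt\rfloor/t$. Helly's theorem provides the limits $u$ and $r$, and Fatou's lemma shows that $u$ is integrable. It remains to prove~\eqref{Eq:I} and~\eqref{Eq:II}.

Fix a nonnegative $\phi\in C^1$ with compact support in $(v_0,1)$, where $v_0>0$. Put $\phi_k=\phi(k/t)$ and $c_k=c(k/t)$. From now on, all indices of iterates lie in $[v_0t,t]$, and lags are held fixed as $t\to\infty$. Constants denoted by $C$ depend neither on $t$ nor on the lags.

We have $\|G_k\|^2\le C/t$, and summing~\eqref{Eq:Almost} gives $\sum_kS_k\le C/t$. We deduce that
\begin{equation}\label{Eq:Apriori}
\sum_k\|\Delta_jG_k\|^2\le\frac{Cj^2}t,\qquad\sum_k\|\Delta_j\ab_k\|^2\le\frac{Cj^2}t,\qquad\sum_k\ip{\Delta_jG_k}{\Delta_j\xb^k}\le\frac{Cj^2}t .
\end{equation}
Indeed, the first two bounds follow from~\eqref{Eq:Coco} for $j=1$, and then from the triangle inequality for all $j$. The third follows by summing~\eqref{Eq:Lag}, using $\|\mb_k\|^2\le Cj^2/t$, the first bound, and the Cauchy--Schwarz inequality.

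We will also use the Bregman divergences
\[
E(i,k)\coloneqq g(\xb^i)-g(\xb^k)-\ip{\nabla g(\xb^k)}{\xb^i-\xb^k}.
\]
By convexity and~\eqref{Eq:Coco}, $0\le E(i,k)\le\ip{G_i-G_k}{\xb^i-\xb^k}$.

\medskip\noindent
\emph{Step 2: proof of~\eqref{Eq:I}.} Let $g_k=g(\xb^k)-g(\bm0)-\ip{\nabla g(\bm0)}{\xb^k}$. Both $g_k$ and $\|\ab_k\|^2/L$ lie between $0$ and $\ip{G_k}{\xb^k}=O(t^{-1/2})$. Moreover,
\[
\gamma\ip{\ab_k}{G_k}=g_k-g_{k+1}+E(k+1,k)-\gamma\ip{\ab_k}{\eb_k}.
\]
Summation by parts and~\eqref{Eq:Apriori} show that $\sum_k\phi_k\ip{\ab_k}{G_k}\to0$. Applying~\eqref{Eq:Pair} to the points $\xb^k$ and $\bm0$ gives
\[
\|\xb^{k+1}\|^2-\|\xb^k\|^2\le-\gamma\kappa\|G_k\|^2+\frac{2\gamma}\tau\ip{\ab_k}{G_k}+2\gamma\delta\|\xb^k\|+O(t^{-3/2}).
\]
Multiply by $\phi_k$ and sum. By bounded convergence, $-\int\phi'r^2\le\int\phi\,(-2u+2sr)$.

\medskip\noindent
\emph{Step 3: the contribution of $g$, summed over lags.} We claim that, for each $h\ge1$ and all large $t$,
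\begin{equation}\label{Eq:Orth}
\sum_{j=1}^ht\sum_k\phi_k\ip{\Delta_j\ab_k}{\Delta_jG_k}\le Ch^2 .
\end{equation}
The bounds~\eqref{Eq:Apriori} alone would give only $Ch^3$. The gain comes from the three-point identity
\[
\ip{\ab_i-\ab_k}{\xb^{i+1}-\xb^i}=E(i+1,k)-E(i,k)-E(i+1,i).
\]
Take $i=k+j$ and add the same identity with $i$ and $k$ exchanged. This gives
\begin{align*}
-\gamma\ip{\Delta_j\ab_k}{\Delta_jG_k+\Delta_j\eb_k}={}&E(k+j+1,k)-E(k+j,k)-E(k+j+1,k+j)\\
&+E(k+1,k+j)-E(k,k+j)-E(k+1,k).
\end{align*}
For an integer $j$ of either sign, let $\mathcal E(j)=t\sum_k\phi_kE(k+j,k)$. By~\eqref{Eq:Apriori}, $0\le\mathcal E(j)\le Cj^2$, and shifting the index of $\phi_k$ by a fixed amount changes $\mathcal E(j)$ by $o(1)$. After multiplying by $t\phi_k$ and summing over $k$, the right side above therefore becomes
\[
\mathcal E(j+1)-\mathcal E(j)+\mathcal E(1-j)-\mathcal E(-j)-2\mathcal E(1)+o(1).
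\]
The sum over $j=1,\dots,h$ telescopes to
\[
\mathcal E(h+1)-\mathcal E(-h)-(2h+1)\mathcal E(1)+o(1)\ge-Ch^2 .
\]
Finally, $t\sum_k\phi_k|\ip{\Delta_j\ab_k}{\Delta_j\eb_k}|\le Cj$ by~\eqref{Eq:Apriori} and the Cauchy--Schwarz inequality. This proves~\eqref{Eq:Orth}.

\medskip\noindent
\emph{Step 4: proof of~\eqref{Eq:II}.} Insert~\eqref{Eq:Pair} into~\eqref{Eq:Lag}. The coefficient of $\|\Delta_jG_k\|^2$ becomes $1-1/\theta=-\kappa/\gamma$. Add $\frac{2jc_k}{\gamma t}\ip{\Delta_jG_k}{\xb^k}$ to both sides. On the right, bound this term by the Cauchy--Schwarz inequality and maximize the resulting quadratic in $\|\Delta_jG_k\|$. We obtain
\begin{multline}\label{Eq:Key}
\|\mb_{k+1}\|^2-\|\mb_k\|^2+\frac{2jc_k}{\gamma t}\ip{\Delta_jG_k}{\xb^k}+\frac\tau\gamma(1-\lambda^2)\|\Delta_j\xb^k\|^2\\
\le\frac{j^2}{\kappa\gamma t^2}\big(\gamma t\delta+c_k\|\xb^k\|\big)^2+\frac2\theta\ip{\Delta_j\ab_k}{\Delta_jG_k}.
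\end{multline}
We multiply by $\frac12\kappa\gamma t\,\phi_k$, sum over $k$, and let $t\to\infty$.

By~\eqref{Eq:Apriori} and $t\delta^2\to0$, each of $\mb_k$, $-\Delta_j\xb^k/\gamma$, and $(\xb^{k-j}-\xb^k)/\gamma$ differs from $jG_k$ by a sequence whose sum of squares tends to zero. Since $\sum_k\|G_k\|^2=O(1)$, each may be replaced by $jG_k$ in quadratic sums with bounded weights. After summation by parts, the difference $\|\mb_{k+1}\|^2-\|\mb_k\|^2$ therefore contributes $-j^2\int\phi'u$. The term containing $1-\lambda^2$ contributes $2\mu j^2\int\phi u$. With $\psi_k=\phi_kc_k$, we have
\[
\sum_k\psi_k\ip{\Delta_jG_k}{\xb^k}=\sum_k\psi_k\ip{G_k}{\xb^{k-j}-\xb^k}+O(t^{-1/2})=j\gamma\sum_k\psi_k\|G_k\|^2+o(1),
\]
so the remaining term on the left contributes $2j^2\int\phi cu$. The first term on the right contributes $\frac12j^2\int\phi\,(s+cr)^2$.

Now sum over $j=1,\dots,h$ and use~\eqref{Eq:Orth} for the last term of~\eqref{Eq:Key}. The result is
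\[
\Big(\sum_{j=1}^hj^2\Big)\int\Big[-\phi'u+2\phi\,(c+\mu)u-\tfrac12\phi\,(s+cr)^2\Big]\le Ch^2 .
\]
Dividing by $h^3$ and letting $h\to\infty$ proves~\eqref{Eq:II}.
\end{proof}

\begin{proposition}\label{Prop:Control}
If $s\le\ln2$ and $\mu=0$ in Proposition~\ref{Prop:Limit}, then $u(1)\le\Phi(s)$.
\end{proposition}

\begin{proof}
Let $\alpha=\alpha(s)$, and define on $[0,1]$
\begin{gather*}
\rho(v)=e^{-\alpha v}+\frac s\alpha(1-e^{-\alpha v}),\qquad c=2\alpha-\frac s\rho=\alpha-\frac{\rho'}\rho,\\
M(v)=\frac2{\rho(v)^2}\int_0^ve^{\alpha y}\rho(y)\,dy,\qquad N(v)=\frac{e^{\alpha v}}{\rho(v)}-\alpha M(v).
\end{gather*}
Since $\alpha\ge s$, we have $\rho\ge s/\alpha$, and hence $c\ge\alpha>0$. Direct integration gives
\[
\rho^2N=1-2(\alpha-s)v-\frac s\alpha(e^{\alpha v}-1).
\]
By~\eqref{Eq:Root}, this decreases from $1$ at $v=0$ to $0$ at $v=1$. So $M,N\ge0$, $N(0)=1$, and $M(1)=e^\alpha/(\alpha\rho(1))$. Differentiation gives
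\[
M'=2cM+2N,\qquad N'=-sN/\rho-\alpha cM .
\]
Let $Y=Mu+Nr^2$. When~\eqref{Eq:I} and~\eqref{Eq:II} are used to bound $Y'$, the terms in $u$ cancel, leaving
\[
Y'\le N'r^2+2Nsr+\frac M2(s+cr)^2=se^{\alpha v}-\frac s\rho\Big(N+\frac{cM}2\Big)(r-\rho)^2\le se^{\alpha v}.
\]
The equality is checked by comparing the two quadratics in $r$. They have the same leading coefficient. Since $s+c\rho=2\alpha\rho$, both have value $se^{\alpha v}$ and slope $0$ at $r=\rho$.

Because $u$ is integrable and $M(v)=O(v)$, the essential lower limit of $Mu$ at $0$ is zero. That of $Y$ is thus at most $1$. Consequently, for almost every $v$,
\[
M(v)u(v)\le Y(v)\le1+\int_0^vse^{\alpha y}\,dy=e^{\alpha v}\rho(v).
\]
Let $v\to1$ and use $u(1)\le u(v)+C(1-v)$. This gives $u(1)\le\alpha\rho(1)^2$, which equals $\Phi(s)$ by~\eqref{Eq:Root}.
\end{proof}

\subsection{Background material}\label{App:Back}

If $f$ is convex with an $L_f$-Lipschitz gradient, then
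\begin{equation}\label{Eq:Smooth}
0\le f(\yb)-f(\xb)-\ip{\nabla f(\xb)}{\yb-\xb}\le\tfrac12L_f\|\yb-\xb\|^2 ,
\end{equation}
and $\nabla f$ is $(1/L_f)$-cocoercive (the Baillon--Haddad theorem). An operator $A$ is $(1/K)$-cocoercive exactly when $I-2A/K$ is nonexpansive. Both facts can be found in~\cite{BC}. As observed in~\cite[Proposition~1]{Source}, the map
\[
I-\frac2\ell G=\frac L\ell\Big(I-\frac2L\nabla g\Big)+\frac{2\tau}\ell D
\]
is then nonexpansive. Since $I-D$ is monotone, the increments $\Delta\xb$, $\Delta G$, $\Delta\ab$ of $\xb$, $G$, $\nabla g$ between two points satisfy
\begin{equation}\label{Eq:Coco}
\frac1\ell\|\Delta G\|^2\le\ip{\Delta G}{\Delta\xb},\qquad\frac1L\|\Delta\ab\|^2\le\ip{\Delta\ab}{\Delta\xb}\le\ip{\Delta G}{\Delta\xb}.
\end{equation}
In particular, $G$ is $\ell$-Lipschitz. For $\gamma\le2/\ell$ the map $I-\gamma G$ is nonexpansive, so every $\xb^\ast\in\Zer(G)$ satisfies
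\begin{equation}\label{Eq:Drift}
\|\xb^{k+1}-\xb^\ast\|\le\|\xb^k-\xb^\ast\|+\gamma\delta .
\end{equation}
We use Helly's selection theorem in the following form: a sequence of nonincreasing functions on an interval that is uniformly bounded on compact subsets has a pointwise convergent subsequence.

\end{document}
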